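# One Linear Program for All the Corners of a Convex Interval Taylor Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every corner of a box yields a hyperplane below a function $f$, by interval Taylor expansion. Araya, Trombettoni and Neveu proved that finding the tightest corner is NP-hard. We ask whether it is also hard to find *any* valid hyperplane that is as tight.

Let $W$ be the sum, over the $n$ variables, of the width of the domain times the width of the interval partial derivative. Suppose that the gradient is computed by reverse-mode interval differentiation of an expression with $N$ nodes and depth $D$. We show that one linear relaxation of size $O(ND^2/\varepsilon^2)$ implies all $2^n$ corner inequalities up to $\varepsilon W$. This includes Hansen's variant, in all $n!$ variable orders. For expression trees made of sums and univariate piecewise linear operators, the best corner of the basic form can be matched exactly in polynomial time.

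If the exact ranges of the partial derivatives are given instead, the better of two opposite corners loses at most $W/4$ in mean value against the best corner of the basic form. No polynomial-time choice of a hyperplane guarantees a smaller constant, unless every disjoint NP pair is separable in polynomial time.

**Key-words:** intervals, Taylor, polyhedral relaxation, automatic differentiation, extended formulation

## 1 Motivation

An interval Taylor form expanded at a corner of a box gives a linear relaxation. This observation of Neumaier [17] and of Lin and Stadtherr [14] is the basis of the `X-Newton` contractor of Araya, Trombettoni and Neveu [2]. The technique is still in use, now combined with affine arithmetic [1].

A box has $2^n$ corners, and Hansen's refinement [10] also depends on an order of the variables. One constraint thus has up to $2^n n!$ linearizations. The authors of [2] proved that selecting the corner whose hyperplane is highest on average is NP-hard, and they settled for a random corner and its opposite.

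A contractor, however, never needs to know the corner. It needs valid inequalities, and stronger ones are welcome. So the hardness result leaves a question open:

> Can one efficiently build a relaxation as tight as the best corner, or even as all the corners together, without finding a good corner?

For a sum of terms with few variables each, such as the hard instances of [2], the convex envelopes of the terms suffice. The difficulty lies in nested expressions, where an intermediate result can take exponentially many values at the corners.

### Contributions

We answer the question positively, up to an arbitrarily small tolerance, when the interval gradient is computed in reverse mode (Theorem 1). One linear program (LP) of polynomial size handles all corners and all orders, at every point of the box. The expression graph is arbitrary. Section 2 shows that McCormick's relaxation [16] has no such guarantee, even if it is strengthened by subexponentially many hyperplanes, for instance those of [1, 2].

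Section 4 examines the tolerance. For trees of sums and univariate piecewise linear operators, the best corner of the basic form can be matched exactly, although finding it is NP-hard. In general, an LP that implies all the corner inequalities exactly needs exponential size.

Section 5 shows that the origin of the gradient matters. When only exact derivative ranges are supplied, the two opposite corners of [2] achieve the best constant possible in polynomial time, under a standard complexity assumption.

Our LP is of a known kind: it is a local marginal polytope [18] of a discretized expression. Bienstock and Muñoz [4] use related LPs to approximate polynomial programs, with a size exponential in the treewidth. Composite and axis-aligned relaxations [11, 19] use information on intermediate results to improve on McCormick's. What is new here, to our knowledge, is a polynomial size guarantee against the corner forms.

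Implying a hard family of inequalities by a tractable stronger one is also a classical idea, the theta body being the standard example [8]. The closest precedent is Boolean: a small formula gives a small LP implying exponentially many Hamming distance inequalities [12, 6, 3]. We deal with real-valued operators, shared subexpressions, and coefficients that depend on the corner.

## 2 Background

### Intervals and expressions

An interval $[b]=[\underline b,\overline b]$ has width $w([b])=\overline b-\underline b$ and magnitude $|[b]|=\max(|\underline b|,|\overline b|)$. We fix a box $[x]=[x_1]\times\dots\times[x_n]$, with midpoint $m$ and widths $d_i>0$. Arithmetic is exact throughout.

For a real $\delta$, we write $\min([b]\delta)$ for the lower bound of the interval $[b]\delta$. This quantity is additive in $[b]$, and concave and superadditive in $\delta$. Moreover,
$$\min([b]\,\theta\delta)\ge\min\big(([b][h])\,\delta\big)\qquad\text{for }\theta\in[h].\tag{1}$$

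The function $f$ is given by a directed acyclic graph with $N$ nodes. Its sources are the variables. Every other node $v$ is a **gate**, which applies a continuous operator $h_v$ to one or two arguments $u\to v$. Constants are part of the operators. All gates lead to the output gate $o$. The **depth** $D$ is the largest number of nodes on a path.

For a box $B\subseteq[x]$, the natural evaluation defines $[v]_B$ as the range of $h_v$ on $\prod_{u\to v}[u]_B$. Each gate has bounded interval derivatives $[h'_{vu}]_B$. We only require that they be inclusion monotone in $B$, and that
$$h_v(s)-h_v(s')\in\sum_{u\to v}[h'_{vu}]_B\,(s_u-s'_u)\qquad\text{for all }s,s'\in\prod_{u\to v}[u]_B.\tag{2}$$
The usual rules for smooth operators and for abs, min and max satisfy these requirements.

**Reverse-mode differentiation** computes the interval adjoints
$$[b_o]_B=[1,1],\qquad [b_u]_B=\sum_{v:\,u\to v}[b_v]_B\,[h'_{vu}]_B .\tag{3}$$
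The interval gradient is $[a_i]_B=[b_{x_i}]_B$. We omit the subscript when $B=[x]$.

### Corner forms

The **basic form** at a corner $c$ is
$$\ell_c(x)=f(c)+\sum_i\min\big([a_i](x_i-c_i)\big).$$
It lies below $f$ on $[x]$. It is affine there, because $x_i-c_i$ has constant sign.

For a point $z\in[x]$ and $0\le j\le n$, put
$$B_j(z)=[x_1]\times\dots\times[x_j]\times\{z_{j+1}\}\times\dots\times\{z_n\}.$$
**Hansen's variant** replaces $[a_i]$ by the smaller interval $[a_i]_{B_i(c)}$. Taking the variables in an order $\sigma$ gives a form $\ell_{c,\sigma}$, with $\ell_c\le\ell_{c,\sigma}\le f$ on $[x]$.

The mean of an affine function over $[x]$ is its value at $m$. The selection problem of [2] is therefore to maximize $\ell_c(m)$.

We measure errors in units of
$$W=\sum_i w([a_i])\,d_i .$$
This is the standard bound on the error $f-\ell_c$. For a fixed expression with smooth operators, it decreases quadratically with the width of the box.

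**Example.** Let $n$ be even and $f(x)=-\sum_{j=1}^{n/2}(x_{2j-1}+x_{2j})^2$ on $[-1,1]^n$, so that $W=16n$. Consider the corners $c(s)=(s_1,-s_1,s_2,-s_2,\dots)$ with $s_j=\pm1$. The form expanded at $c(s)$ gives the exact value $0$ there, while McCormick's underestimator gives $-2n$.

Let $\ell(x)=\alpha+\sum_i\beta_ix_i$ be any affine function below $f$, and put $\gamma_j=\beta_{2j-1}-\beta_{2j}$. Maximizing $\ell-f$ over the corners gives $\alpha+\sum_j\max(4,|\gamma_j|)\le0$. Hence
$$\ell(c(s))\le-4\,\#\{j:\gamma_js_j\le0\}.$$
By Hoeffding's inequality, $\ell(c(s))\ge-n/2$ holds for at most a fraction $e^{-n/16}$ of the vectors $s$. Thus McCormick's underestimator, together with fewer than $e^{n/16}$ valid hyperplanes of any origin, misses some corner inequality by more than $W/32$.

## 3 A relaxation that implies every corner form

### 3.1 The linear system

Fix an integer $k\ge1$. Let $G_v$ be the grid that divides $[v]$ into $k$ equal cells; it is a single point if $w([v])=0$. For $t\in[v]$, let $\rho_v(t)$ be the probability distribution with mean $t$ on the endpoints of a cell containing $t$.

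Besides $x$ and $y$, the unknowns are a probability distribution $\mu_v$ on $G_v$ for every node, and a probability distribution $\pi_v$ on $\prod_{u\to v}G_u$ for every gate. The system $\mathcal S_k$ consists of four groups of linear constraints:

1. The mean of $\mu_{x_i}$ is $x_i$.
2. For every arc $u\to v$, the corresponding marginal of $\pi_v$ is $\mu_u$.
3. For every gate, $\mu_v=\sum_s\pi_v(s)\,\rho_v(h_v(s))$.
4. The mean of $\mu_o$ is $y$.

It has $O(Nk^2)$ unknowns, constraints and nonzero coefficients. After one natural evaluation of $f$, writing it down takes $O(Nk^2)$ operator evaluations and roundings to a grid.

A solution of $\mathcal S_k$ need not come from a distribution on the box. We will show that it nevertheless obeys every Taylor inequality, up to a small error.

### 3.2 Rounding errors and potentials

Rounding at a node $v$ will cost at most $e_v/(4k)$, where $e_v=w([b_v])\,w([v])$. The first lemma bounds the total cost, however much the expression amplifies its intermediate results.

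**Lemma 1.** *The sum of $e_v$ over all the gates is at most $(D-1)W$.*

**Proof.** For an arc $u\to v$, put $e_{vu}=w([b_v][h'_{vu}])\,w([u])$. Relation (2) gives $w([v])\le\sum_u|[h'_{vu}]|\,w([u])$. Since $w([b][h])\ge w([b])\,|[h]|$ for any two intervals, we get
$$e_v\le\sum_{u\to v}e_{vu}.$$
Widths add under interval addition, so (3) gives $e_u=\sum_{v:\,u\to v}e_{vu}$ for $u\ne o$.

Let the level of a node be the largest number of nodes on a path ending there. Let $E_j$ be the sum of $e_v$ over level $j$, so that $E_1=W$. An arc entering a level at most $j$ starts at a level below $j$. Hence
$$E_2+\dots+E_j\le E_1+\dots+E_{j-1},$$
that is, $E_j\le W$. The gates occupy levels $2,\dots,D$. □

Hansen's variant raises a further difficulty. Its usual proof evaluates $f$ at the hybrid points $(x_1,\dots,x_j,c_{j+1},\dots,c_n)$, about which $\mathcal S_k$ knows nothing. We replace these points by projections onto nested intervals, separately at each node.

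**Lemma 2.** *Let $\{\tau\}=I_0\subseteq I_1\subseteq\dots\subseteq I_n$ and $\beta_1\subseteq\dots\subseteq\beta_n$ be intervals. Let $P_jt$ be the point of $I_j$ nearest to $t$. For $t\in I_n$, define the potential*
$$\varphi_\beta(t)=\sum_{j=1}^n\min\big(\beta_j\,(P_jt-P_{j-1}t)\big).$$

*(a) If $j\ge1$ and $t,t'\in I_j$, then $\varphi_\beta(t)-\varphi_\beta(t')\in\beta_j\,(t-t')$.*

*(b) If $t_j\in I_j$ for $0\le j\le n$, then $\varphi_\beta(t_n)\ge\sum_{j=1}^n\min(\beta_j(t_j-t_{j-1}))$.*

*(c) For fixed intervals $I_j$, we have $\varphi_{\beta+\beta'}=\varphi_\beta+\varphi_{\beta'}$.*

**Proof.** The function $\varphi_\beta$ is continuous and piecewise linear, and it vanishes at $\tau$. On each component of $I_j\setminus I_{j-1}$, only the $j$-th term varies. Its slope is $\underline{\beta_j}$ to the right of $\tau$ and $\overline{\beta_j}$ to the left. Since the $\beta_j$ are nested, every slope inside $I_j$ belongs to $\beta_j$. This proves (a).

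For (b), apply (a) to $t_j,t_{j-1}\in I_j$ and add over $j$. Part (c) is the additivity of $\min([b]\delta)$ in $[b]$. □

**Lemma 3.** *Take any solution of $\mathcal S_k$ and any $z\in[x]$. Let $X_i$ have distribution $\mu_{x_i}$. Then*
$$y\ \ge\ f(z)+\sum_i\mathbb E\min\big([a_i]_{B_i(z)}(X_i-z_i)\big)-\frac{(D-1)W}{4k}.\tag{4}$$
*The same holds for every order of the variables.*

**Proof.** Write $B_j=B_j(z)$. At a node $u$, we use the nested intervals $I_j=[u]_{B_j}$, for which $I_0=\{u(z)\}$ and $I_n=[u]$. We define two kinds of potentials on $[u]$:

- $\varphi_u$, with $\beta_j=[b_u]_{B_j}$;
- $\varphi_{vu}$ for each arc $u\to v$, with $\beta_j=[b_v]_{B_j}[h'_{vu}]_{B_j}$.

Both sequences $\beta$ are nested, by inclusion monotonicity. From (3) and Lemma 2(c),
$$\varphi_u=\sum_{v:\,u\to v}\varphi_{vu}\qquad(u\ne o).\tag{5}$$
At the output and at the variables, the definition gives
$$\varphi_o(t)=t-f(z),\qquad\varphi_{x_i}(t)=\min\big([a_i]_{B_i}(t-z_i)\big).\tag{6}$$

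*One gate.* Let $s\in\prod_{u\to v}[u]$. Let $s^j_u$ be the point of $[u]_{B_j}$ nearest to $s_u$, and put $t_j=h_v(s^j)$. Then $t_j\in[v]_{B_j}$ and $t_n=h_v(s)$. Both $s^j$ and $s^{j-1}$ lie in $\prod_u[u]_{B_j}$. So (2), superadditivity and (1) give
$$\min\big([b_v]_{B_j}(t_j-t_{j-1})\big)\ \ge\ \sum_{u\to v}\min\big([b_v]_{B_j}[h'_{vu}]_{B_j}\,(s^j_u-s^{j-1}_u)\big).$$
Add over $j$. Using Lemma 2(b) on the left and the definition of $\varphi_{vu}$ on the right, we obtain
$$\varphi_v(h_v(s))\ \ge\ \sum_{u\to v}\varphi_{vu}(s_u).\tag{7}$$

*Rounding.* Let $t=g+\lambda\delta$ lie in the cell $[g,g+\delta]$, where $\delta=w([v])/k$ and $0\le\lambda\le1$. By Lemma 2(a) with $j=n$,
$$(1-\lambda)\varphi_v(g)+\lambda\varphi_v(g+\delta)-\varphi_v(t)\ \ge\ -\lambda(1-\lambda)\,\delta\,w([b_v])\ \ge\ -\frac{e_v}{4k}.\tag{8}$$

*Summation.* Average (7) under $\pi_v$. Constraints 2 and 3, together with (8), yield
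$$\mathbb E_{\mu_v}\varphi_v\ \ge\ \sum_{u\to v}\mathbb E_{\mu_u}\varphi_{vu}-\frac{e_v}{4k}.$$
Add these inequalities over all the gates. By (5), the term $\mathbb E_{\mu_v}\varphi_v$ of every gate other than $o$ cancels. By (6) and Lemma 1, what remains implies (4).

Finally, $\mathcal S_k$ does not depend on the order of the variables. □

### 3.3 The relaxation

**Theorem 1.** *Let the gradient be computed by (3), and let $0<\varepsilon\le1$. Put $k=\lceil D/(2\varepsilon)\rceil$ and $\eta=DW/(4k)$. The polytope*
$$R=\{(x,t):\ |t-y|\le\eta\text{ for some solution }(x,y,\mu,\pi)\text{ of }\mathcal S_k\}$$
*is the projection of a linear system of size $O(ND^2/\varepsilon^2)$, and has the following properties.*

*(a) It contains $(x,f(x))$ for every $x\in[x]$.*

*(b) Every $(x,t)\in R$ satisfies $t\ge\ell_{c,\sigma}(x)-\varepsilon W$, for all corners $c$ and all orders $\sigma$.*

*(c) Every $(x,t)\in R$ satisfies*
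$$|t-f(x)|\le\sum_i w([a_i])\frac{(x_i-\underline{x_i})(\overline{x_i}-x_i)}{d_i}+\varepsilon W.$$

**Proof.** Negating the output operator changes $f$ to $-f$ and $y$ to $-y$, and leaves $D$ and $W$ unchanged. So in (a) and (c) it suffices to prove the lower estimates. Note also that $2\eta\le\varepsilon W$.

(a) Set $\mu_{x_i}=\rho_{x_i}(x_i)$. In topological order, let $\pi_v$ be the product of the distributions of the arguments of $v$, and define $\mu_v$ by constraint 3. This is a solution of $\mathcal S_k$. Apply (4) with $z=x$. By (8) at the node $x_i$, the $i$-th expectation is at least $-e_{x_i}/(4k)$. These bounds add up to $-W/(4k)$, so $y\ge f(x)-\eta$. By symmetry, $|y-f(x)|\le\eta$.

(b) Apply (4) with $z=c$ and the order $\sigma$. The expression inside the $i$-th expectation is affine in $X_i$, whose mean is $x_i$. Hence $y\ge\ell_{c,\sigma}(x)-\eta$, and $t\ge y-\eta$.

(c) Apply (4) with $z=x$, and replace $[a_i]_{B_i(x)}$ by the larger interval $[a_i]$. The concave function $s\mapsto\min([a_i](s-x_i))$ lies above its chord on $[x_i]$. Its expectation is therefore at least the value of this chord at $x_i$, which is $-w([a_i])(x_i-\underline{x_i})(\overline{x_i}-x_i)/d_i$. □

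By (c), the error of $R$ never exceeds $(1/4+\varepsilon)W$. All the corner forms together can have error $W/2$, as for $f=-\sum_i|x_i|$ at the midpoint of $[-1,1]^n$. So $R$ can be much tighter than the family it replaces.

**Corollary 1.** *Let $f$ be a polynomial given by an expression tree over $+,-,\times$ with rational constants, on a rational box, with gradient (3). In time polynomial in the input length and $1/\varepsilon$, one can compute an affine function $\ell\le f$ on $[x]$ such that*
$$\ell(m)\ge\max_{c,\sigma}\ell_{c,\sigma}(m)-\varepsilon W.$$

**Proof.** In a tree, all interval bounds and grid values have polynomial bit length. Let $\Phi(x)=\min\{t:(x,t)\in R\}$. In this LP, $x$ occurs only in the right-hand side. An optimal dual solution at $x=m$ thus gives an affine $\ell\le\Phi$ with $\ell(m)=\Phi(m)$. Now apply parts (a) and (b). □

Theorem 1 also gives a contractor. For constraints $f_j(x)\le0$, build the polytopes $R_j$ and impose $(x,t_j)\in R_j$ and $t_j\le0$. Then minimize and maximize each $x_i$, as `X-NewIter` does [2]. By (a), no solution is lost. By (b), the returned box lies inside the box that `X-NewIter` would return for the constraints $f_j(x)\le\varepsilon W_j$ if it used every corner in every order.

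## 4 Removing the tolerance

### 4.1 Piecewise linear trees

Consider expression trees whose gates are sums or continuous univariate piecewise linear functions, given explicitly by rational data. A variable may label many leaves. This class includes the ReLU networks with one hidden layer.

Corner selection is NP-hard in this class. For a graph with edge set $E$, take $f=\sum_{ij\in E}|x_i-x_j|$ on $[0,1]^n$. Then $\ell_c(m)+|E|$ is the size of the cut defined by $c$.

**Theorem 2.** *For such a tree, with gradient (3), a rational box and a rational point $\hat x\in[x]$, one can compute in polynomial time an affine function $\ell\le f$ on $[x]$ with $\ell(\hat x)\ge\max_c\ell_c(\hat x)$.*

**Proof.** Give each leaf its own adjoint, so that $[a_i]$ is the sum of the adjoints of the leaves labelled $x_i$. For $\tau\in[v]$ and an affine function $g$, call the pair $(\tau,g)$ *admissible at $v$* if
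$$g(x)\le\min\big([b_v](v(x)-\tau)\big)\qquad\text{for all }x\in[x].$$
The right-hand side is concave in $\tau$, so convex combinations of admissible pairs are admissible. The *trace* of a pair is the point $(\tau,g(\hat x))\in\mathbb R^2$.

From the leaves upward, we build a convex polygon $K_v$ of traces of admissible pairs. We store one pair for each vertex.

- At a leaf $v$ labelled $x_i$, take $\tau\in\{\underline{x_i},\overline{x_i}\}$ and $g(x)=\min([b_v](x_i-\tau))$, which is affine on $[x]$. Let $K_v$ be the segment joining the two traces.
- At $v=u+u'$, the three adjoints are equal. By superadditivity, the sum of two admissible pairs is admissible. Let $K_v$ be the Minkowski sum $K_u+K_{u'}$.
- At $v=h(u)$, relations (1) and (2) show that $(h(\tau),g)$ is admissible at $v$ whenever $(\tau,g)$ is admissible at $u$. Let $K_v$ be the convex hull of $\{(h(\tau),\gamma):(\tau,\gamma)\in K_u\}$.

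A Minkowski sum of two polygons has no more vertices than the two summands together. In the third case, we cut $K_u$ by the vertical lines through the breakpoints of $h$, map the vertices of the pieces, and take the convex hull. This adds at most two vertices per breakpoint. Every polygon therefore has linearly many vertices.

Each stored $\tau$ is obtained by evaluating part of the tree at box endpoints and breakpoints, so it has polynomial bit length. Each new $g$ is a sum of two earlier ones, or an interpolation whose weight is a ratio of differences of such numbers $\tau$. There are polynomially many weights. The product of their denominators and those of the leaf data is a common denominator for the coefficients of all the $g$. These coefficients are bounded by the sum of the absolute values of the leaf coefficients. So the computation takes polynomial time.

By induction, for every corner $c$, the polygon $K_v$ contains the point
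$$\Big(v(c),\ \sum_{\lambda}\min\big([b_\lambda](\hat x_{i(\lambda)}-c_{i(\lambda)})\big)\Big),$$
where $\lambda$ ranges over the leaves below $v$ and $x_{i(\lambda)}$ is the label of $\lambda$. At the root, the two coordinates add up to $\ell_c(\hat x)$.

Choose a vertex of $K_o$ with the largest coordinate sum, and let $(\tau,g)$ be its pair. Since $[b_o]=[1,1]$, the function $\ell=\tau+g$ lies below $f$. It satisfies $\ell(\hat x)\ge\ell_c(\hat x)$ for every $c$. □

### 4.2 An obstruction for exact linear systems

Theorem 1 has no counterpart with $\varepsilon=0$. We use the transcendence degree argument of [5].

**Proposition 1.** *Let $f(x)=\exp\sqrt{1+\sum_i2^{i-1}x_i}$ on $[0,1]^n$. Suppose that a linear system with real coefficients projects onto a set that contains the graph of $f$ and satisfies $t\ge\ell_c(x)$ for all corners $c$. Then the system has at least $2^{n-1}$ nonzero coefficients, right-hand sides included.*

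**Proof.** Since $\ell_c(c)=f(c)$, the minimum of $t$ subject to $x=c$ is $f(c)$. The value of an LP belongs to the field generated by its data. This field therefore contains $e^{\sqrt j}$ for $1\le j\le2^n$.

At least half of these $j$ are squarefree, because $\sum_{p\text{ prime}}p^{-2}<1/2$. The square roots of distinct squarefree integers are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, their exponentials are algebraically independent. So the field needs at least $2^{n-1}$ generators. □

## 5 Exact gradients and two opposite corners

Lemma 3 follows the computation of the gradient gate by gate. We now suppose that the intervals $[a_i]$ are simply given. Call them **valid** if $[a_i]$ contains every difference quotient of $f$ in the direction $x_i$ on $[x]$, and **exact** if they are the smallest valid intervals. The basic forms $\ell_c$ and the number $W$ are now defined from these intervals.

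A *disjoint NP pair* consists of two disjoint languages in NP [7]. It is *separable* if some polynomial-time algorithm accepts every word of the first and rejects every word of the second. If all such pairs are separable, then $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$, and integers can be factored in polynomial time.

We need the following result on list decoding [9]. For every fixed $\delta>0$, there are polynomial-time encodings $C:\{0,1\}^p\to\{0,1\}^n$, with $n\ge p$, such that all $q$ with $\operatorname{dist}(C(q),c)\le(1/2-\delta)n$ can be listed from $c$ in polynomial time. Here $\operatorname{dist}$ is the Hamming distance. Writing each codeword twice preserves this property, so we may assume that $n$ and the weights of all codewords are even. Encoding NP witnesses with such codes is an idea of [13].

**Theorem 3.**

*(a) For valid intervals and any two opposite corners $c,\bar c$,*
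$$\max\big(\ell_c(m),\ell_{\bar c}(m)\big)\ \ge\ \max_{c'}\ell_{c'}(m)-W/4.$$

*(b) Fix a rational $0<\gamma<1/4$. Consider expression graphs on $[0,1]^n$ over rational affine operators, min and max, with the promise that the intervals $[a_i]=[-1,1]$ are exact. Suppose that a polynomial-time algorithm returns, for each of them, an affine function $\ell\le f$ with*
$$\ell(m)\ \ge\ \max_c\ell_c(m)-(1/4-\gamma)W.$$
*Then every disjoint NP pair is separable.*

**Proof.** (a) Let $\alpha_i$ be the midpoint of $[a_i]$, and put $g(x)=f(x)-\sum_i\alpha_i(x_i-m_i)$. For every corner $c'$,
$$\ell_{c'}(m)=g(c')-W/4.\tag{9}$$
Switching the $i$-th coordinate of a corner changes $g$ by at most $w([a_i])d_i/2$. These amounts add up to $W/2$. The best corner differs from $c$ and from $\bar c$ on complementary sets of coordinates, and one of the two sets accounts for at most $W/4$.

(b) Let $(A_+,A_-)$ be a disjoint NP pair, and let $\omega\in A_+\cup A_-$. Put $s=1$ if $\omega\in A_+$ and $s=-1$ otherwise. We must determine $s$.

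Pad the witnesses for both languages to a common length $p\ge2/\gamma$. Take the code $C$ with $\delta=\gamma/2$, and put $r=\lfloor(1/2-\gamma/2)n\rfloor$. Then $r>(1/2-\gamma)n$, and in particular $r\ge1$.

*Values at the corners.* Let $S$ consist of the words $C(q)$ and their complements, where $q$ ranges over the witnesses for $\omega$. This set is nonempty. Define
$$F(c)=s\cdot\max\big(0,\ r-\operatorname{dist}(c,S)\big),\qquad c\in\{0,1\}^n.$$
Although $s$ is unknown, $F(c)$ can be computed from $\omega$ and $c$ in polynomial time. List-decode $c$ and its complement, and run both verifiers on the results. If no witness appears, then $F(c)=0$. Otherwise, the witnesses found determine both $s$ and $\operatorname{dist}(c,S)$. We can therefore build from $\omega$, in polynomial time, a Boolean circuit for the binary digits of $F(c)+r$.

*Extension to the box.* We use the Lovász extension [15]. Sort the coordinates as $x_{(1)}\ge\dots\ge x_{(n)}$, and put $x_{(0)}=1$ and $x_{(n+1)}=0$. Let $\lambda_j=x_{(j)}-x_{(j+1)}$, and let $c^j$ be the indicator vector of the $j$ largest coordinates. Set
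$$f(x)=\sum_{j=0}^n\lambda_j\,F(c^j).$$
This function is continuous and agrees with $F$ at the corners. It is affine on each region where the order of the coordinates is fixed. Its partial derivatives there are the differences $F(c^j)-F(c^{j-1})$, which lie in $[-1,1]$.

All words of $S$ have even weight. So switching any coordinate of a word of $S$ changes $F$ from $sr$ to $s(r-1)$. Since $S$ is closed under complement, the difference quotients $1$ and $-1$ both occur in every direction. Thus the intervals $[-1,1]$ are exact, and $W=2n$.

*An expression for $f$.* A sorting network computes the $x_{(j)}$ with min and max. Then
$$\lambda_jc^j_i=\min\big(\lambda_j,\ \max(0,\ x_i-x_{(j+1)})\big).$$
For each $j$, run the Boolean circuit on these values, using min for AND, max for OR and $t\mapsto\lambda_j-t$ for NOT. Every wire carries $\lambda_j$ times its Boolean value. A linear combination of the outputs and $\lambda_j$ gives $\lambda_jF(c^j)$. So an expression graph for $f$ can be built in polynomial time.

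*Separation.* Apply the assumed algorithm to $f$. If $s=1$, then (9) gives $\max_c\ell_c(m)=r-n/2$. Hence
$$\ell(m)\ge r-n+2\gamma n>-r.$$
If $s=-1$, take $c\in S$. Its complement $\bar c$ is also in $S$, and
$$\ell(m)=\tfrac12\big(\ell(c)+\ell(\bar c)\big)\le\tfrac12\big(F(c)+F(\bar c)\big)=-r.$$
Comparing $\ell(m)$ with $-r$ determines $s$. On inputs outside $A_+\cup A_-$, we stop the procedure at its polynomial time bound. □

## 6 Conclusion

The NP-hardness of corner selection does not prevent a contractor from obtaining almost the full strength of the corner forms. With reverse-mode gradients, one LP of size polynomial in $N$ and $1/\varepsilon$ implies all of them up to $\varepsilon W$, Hansen's variants included. With exact gradients given as a promise, the loss $W/4$ of two opposite corners is optimal, provided that some disjoint NP pair is not separable.

These results concern complexity. We report no experiments, and $\mathcal S_k$ is much larger than the two inequalities used by `X-Newton`. Two questions remain open. Forward-mode differentiation can give sharper intervals than (3), and our proof does not cover it. We also do not know whether the best corner of an arbitrary polynomial expression can be matched exactly in polynomial time.
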